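# Horizon Complexity of Contact-Implicit Trajectory Optimization: High-Accuracy Local Solutions Are Hard for a Point Mass in a Bowl

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contact-implicit trajectory optimization (CITO) gives up global optimality in order to avoid a search over contact sequences. Pan, Wang and Zhu conjectured that even a stationary trajectory takes exponential effort in the horizon $H$. We answer this question for one fixed system: a fully actuated, frictionless point mass in a convex polyhedral bowl in $\mathbb R^3$, discretized by implicit Euler with a fixed timestep. The objective is a unit-weight quadratic control cost plus a smooth convex terminal cost. Suppose that an algorithm learns about the terminal cost by evaluating it or by solving the convex problem of any contact-mode sequence exactly. We prove that every randomized algorithm needs $\min\{2^{\Omega(H)},\varepsilon^{-\Omega(1)}\}$ such calls to find an $\varepsilon$-stationary trajectory, and that $\min\{2^{O(H)},O(H^3\varepsilon^{-2})\}$ calls suffice. The complexity is therefore $2^{\Theta(H)}$ when $\varepsilon\le 2^{-H}$, and an exponential call count requires an exponentially small tolerance. For the same system with an explicit linear terminal cost, computing an exact local minimizer is PLS-complete. Both results rest on a construction in which the contacts of the point mass execute a four-register program.

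## 1 Introduction

Contact-implicit trajectory optimization plans a motion without being told when or where the robot touches its surroundings [2]. The number of contact sequences grows exponentially with the horizon. The usual hope is that a local solver can ignore almost all of them, so that a locally optimal motion is affordable even when a globally optimal one is not.

Pan, Wang and Zhu [1] proved that a safeguarded sequential quadratic programming (SQP) method reaches an approximately stationary trajectory after finitely many iterations. They give no iteration count, and they conjecture that it is exponential in the horizon $H$. They single out the lower bound as the more valuable part of the problem, asking for instances on which methods like theirs must explore $\Omega(2^{cH})$ contact-mode sequences. The classical hardness results for planning do not supply such instances. Those results concern global solutions, and they let the mechanism or its environment grow with the input.

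**Main Result:** We prove an exponential lower bound for all algorithms, and a matching upper bound, for one fixed system with three degrees of freedom. The system has no friction and no joints. It is fully actuated, its free space and its cost are convex, and each control sequence produces a unique trajectory. Contact is the only source of nonconvexity. The lower bound counts calls to the terminal cost on a fixed time mesh. It is exponential when the tolerance is at most $2^{-H}$, and we show that a restriction of this kind is necessary. Table 1 compares these results with earlier ones.

| Result | System | Solution sought | Guarantee |
|---|---|---|---|
| Pan et al. [1] | general | approximately stationary | finite termination |
| Reif [3]; Canny and Reif [4] | grows with the input | feasible; globally shortest | PSPACE-hard; NP-hard |
| Theorem 1 | fixed point mass | $\varepsilon$-stationary, $\varepsilon\le2^{-H}$ | $2^{\Theta(H)}$ calls |
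| Theorem 2 | the same | exact local minimizer | PLS-complete |

*Table 1. Guarantees for planning with obstacles or contact.*

The contributions are:

(a) upper and lower bounds on the number of calls, in terms of both the horizon and the tolerance, with a lower bound that also covers the barrier formulation of [1];

(b) PLS-completeness of local optimization for explicit instances of the same system;

(c) an example on which the SQP iteration of [1] is exponential even at a fixed tolerance.

The argument has three steps. The first is **Contact as Computation**: small deviations from a planned motion can store four real numbers, and short contact sequences perform arithmetic on them. The second is **Embedding**: a control cost makes every stationary trajectory run a prescribed program while leaving two inputs nearly free. The third is **Programming**: one program turns a convex terminal cost into a hard nonconvex landscape, and another encodes an arbitrary local search problem.

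## 2 Related Work

### 2.1 CITO and Complementarity Solvers

Our dynamics are the frictionless case of the time-stepping model used in [1, 2, 5]. The resulting problem is a mathematical program with complementarity constraints (MPCC); see [6, 7] for its stationarity notions. Recent solvers exploit its structure through active sets [8] or interior-point steps [9]. Wang et al. [10, 11] bound the work needed for approximate MPCC stationarity in terms of the tolerance. We know of no earlier lower bound in the horizon for local optimization of a fixed contact system.

### 2.2 Complexity of Local Solutions

PLS, the class of polynomial local search problems, was introduced in [12]. Smooth nonconvex minimization is already hard in two variables, both for explicit functions [13, 14] and in the number of queries [15, 16]. Our hidden valley is a version of the hidden-path argument of Aldous [17], Vavasis [15], and Bubeck and Mikulincer [16]. In those results the objective supplies the nonconvexity, whereas here it must come from the dynamics.

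The closest technique is that of Fearnley et al. [18]. They encode a piecewise linear circuit in a quadratic program whose KKT points perform backpropagation through a slightly perturbed circuit. Our embedding follows that principle. The new difficulty is that we cannot choose the coefficients that couple the variables, because the mechanics fix them.

Storing a computation in the digits of a few real coordinates is also a classical idea [4, 19]. The approximation of a square by repeated folding is due to Yarotsky [20].

## 3 Problem Definition

Let $\mathcal G\subset\mathbb Q^2$ be a finite set of slopes. For $g\in\mathcal G$ put $n^g=(-g,1)$ and $h^g(\theta)=\langle n^g,\theta\rangle+|g|^2/2$. The *bowl* is
$$\mathcal K=\{\theta\in\mathbb R^3: h^g(\theta)\ge0\ \text{ for all } g\in\mathcal G\}.$$
The point $\theta^g=(g,|g|^2/2)$ satisfies $h^{g'}(\theta^g)=|g-g'|^2/2$, so it lies on the facet $g$ and on no other. We call the facet $g=0$ the *floor*.

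We choose units in which the mass and the timestep equal one. Gravity can be absorbed into the controls. The mass starts at rest at the interior point $\theta_0=\theta_{-1}=(0,0,1)$ and obeys
$$\theta_i-2\theta_{i-1}+\theta_{i-2}=u_i+\sum_g\lambda_i^gn^g,\qquad 0\le\lambda_i^g\perp h^g(\theta_i)\ge0 \tag{1}$$
for $i=1,\dots,H$. Equivalently, $\theta_i=\Pi(z_i)$, where $z_i=2\theta_{i-1}-\theta_{i-2}+u_i$ and $\Pi$ is the projection onto $\mathcal K$. In particular, the terminal state $X=(\theta_H,\theta_H-\theta_{H-1})$ is a $2^{O(H)}$-Lipschitz function of the controls.

Given reference controls $\bar u_i$, the CITO problem is
$$\min_{u}\ \ J(u)=\tfrac12\sum_{i=1}^H|u_i-\bar u_i|^2+\varphi(X)\qquad\text{subject to (1)}. \tag{2}$$
An instance is *admissible* if $|\bar u_i|\le U$ for a fixed constant $U$, the function $\varphi$ is convex, and both $\varphi$ and $\nabla\varphi$ are $1$-Lipschitz.

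**Definition 1 (mode).** A mode is a sequence of $H$ nonempty faces of $\mathcal K$, where $\mathcal K$ itself stands for free flight. A trajectory belongs to the mode if each $\theta_i$ lies in the $i$th face and only facets containing that face exert a force.

The controls of a mode form a nonempty polyhedron on which $X$ is affine. So $J$ is $1$-strongly convex on each mode.

**Definition 2 ($\varepsilon$-stationarity).** A trajectory $(\theta,u,\lambda)$ is $\varepsilon$-stationary if there are multipliers $p_i\in\mathbb R^3$ and $\alpha_i^g\in\mathbb R$ satisfying the following conditions. Here $p_{H+1}=p_{H+2}=0$, $q_i=\nabla_{\theta_i}\varphi+2p_{i+1}-p_{i+2}$, and $\beta_i^g=\langle n^g,p_i\rangle$.

- (S1) The force balance in (1) holds up to $\varepsilon$, and $|\min\{h^g(\theta_i),\lambda_i^g\}|\le\varepsilon$.
- (S2) $|u_i-\bar u_i+p_i|\le\varepsilon$ and $|p_i-q_i+\sum_g\alpha_i^gn^g|\le\varepsilon$.
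- (S3) $\alpha_i^g\beta_i^g\ge0$. Moreover, $\alpha_i^g=0$ if $h^g(\theta_i)>\varepsilon$, and $|\beta_i^g|\le\varepsilon$ if $\lambda_i^g>\varepsilon$.

This is approximate C-stationarity, and it allows errors in the physics as well. Every local minimizer satisfies it with $\varepsilon=0$. Indeed, local minimizers of an MPCC with a $C^1$ objective and affine constraint functions are M-stationary [7], and M-stationarity implies C-stationarity.

**Definition 3 (calls).** An algorithm knows $\mathcal K$ and $\bar u$, and it may compute without limit. It learns about $\varphi$ through two kinds of calls.

- An *evaluation* returns $\varphi$ and $\nabla\varphi$ at any chosen point.
- A *mode solve* returns the exact minimizer of $J$ on any chosen mode, together with $\varphi$ and $\nabla\varphi$ there.

Let $Q(H,\varepsilon)$ be the least number of calls with which a randomized algorithm finds an $\varepsilon$-stationary trajectory, with probability at least $1/2$, on every admissible instance of horizon at most $H$.

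### 3.1 Statement of Main Result

**Theorem 1.** *There are a bowl and constants $U,c,C>0$ such that, for all $H\ge C$ and $0<\varepsilon\le1/C$,*
$$\min\{2^{cH},\ \varepsilon^{-c}\}\ \le\ Q(H,\varepsilon)\ \le\ \min\{2^{CH},\ CH^3\varepsilon^{-2}\}.$$

Take $\varepsilon\le2^{-H}$. A method that works by mode solves must then solve $2^{cH}$ different modes in the worst case, however it selects them. Up to the constant in the exponent, it cannot improve on enumeration.

The next result has no hidden data.

**Theorem 2.** *For the same bowl, the following problem is PLS-complete: given an admissible instance with rational $\bar u$ and a rational linear function $\varphi$ of $\theta_H$, find a local minimizer of (2).*

The formulation of [1] replaces complementarity by the forces $\lambda_i^g=-V'(h^g(\theta_i))$, where $V(h)=(\epsilon_{\rm FJ}-h)_+^4/h^5$ for $h>0$. It also restricts the controls to a compact convex set $\mathcal D$. An $\varepsilon$-KKT point in the sense of [1] has dynamics residual and Lagrangian gradients at most $\varepsilon$. Its control multiplier is normal to $\mathcal D$ at a point within $\varepsilon$ of $u_i$.

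**Corollary 3.** *Let $\mathcal D$ be the ball of radius $U+1$ and let $0<\epsilon_{\rm FJ}\le\varepsilon$. The lower bound of Theorem 1 holds, with other constants, for finding an $\varepsilon$-KKT point of this barrier formulation on the given mesh.*

### 3.2 Proof Architecture and Paper Outline

Section 4 realizes a finite instruction set by contact sequences, which fixes the bowl. Section 5 turns a program into a CITO instance. Sections 6 and 7 give the two hard programs. Section 8 treats the upper bounds and the SQP iteration. The longer proofs are in the appendices. Constants in $O(\cdot)$ depend only on the bowl.

## 4 Contact as Computation: The Bowl as a Register Machine

Because the system is fully actuated, we may prescribe any nominal points $z_i^\circ$. We set $\theta_i^\circ=\Pi(z_i^\circ)$ and apply the controls $u_i^\circ=z_i^\circ-2\theta^\circ_{i-1}+\theta^\circ_{i-2}$. We use three kinds of steps. For each kind and all small $\zeta$, we have $\Pi(z^\circ+\zeta)=\Pi(z^\circ)+G(\zeta)$, where $G$ is as follows.

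| Step | $z^\circ$ | $G$ |
|---|---|---|
| free | $(0,0,1)$ | identity |
| contact on $g$ | $\theta^g-n^g$ | projection onto $\{\langle n^g,\cdot\rangle=0\}$ |
| grazing on $g$ | $\theta^g$ | projection onto $\{\langle n^g,\cdot\rangle\ge0\}$ |

Let $\xi$ and $\nu$ be the deviations of position and velocity from their nominal values. A step acts on them by
$$(\xi,\nu)\ \mapsto\ \big(G(\xi+\nu),\ G(\xi+\nu)-\xi\big).$$
A *word* is a finite sequence of steps. The horizontal deviations form four *registers* $r=(\nu^1,\nu^2,\xi^1,\xi^2)$. A word *realizes* a map of $\mathbb R^4$ if it sends horizontal deviations to horizontal deviations and acts on them as a positive rational multiple of that map.

**Lemma 4 (instructions).** *Each of the following maps is realized by a word with rational slopes:*
$$r^a\leftarrow\kappa r^a\ \ \big(\kappa\in\{0,\pm1,2,\tfrac12\}\big),\qquad r^a\leftarrow r^a+r^b,\qquad r^a\leftarrow|r^a|,\qquad r^a\leftarrow\min\{r^a,0\}.$$
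*The words for the linear maps have no grazing step. The others have exactly one, at which the normal component of $\xi+\nu$ is a nonzero multiple of $r^a$. Every word can be chosen to start with two free steps and to end with two floor contacts.*

The proof is in Appendix A. We fix one word for each map. We let $\mathcal G$ consist of the finitely many slopes in these words, together with $0$, $e_1$ and $e_2$. This is the bowl of Theorems 1 and 2.

## 5 Embedding: Programs as CITO Instances

A *program* is a list $I_1,\dots,I_k$ of instructions. Each is either a map from Lemma 4 or the addition of a rational constant to a register. Every program starts with $r^3\leftarrow0$ and $r^4\leftarrow0$, so its inputs are $r^1$ and $r^2$.

The optimizer can disturb the computation at every timestep. We describe such disturbances in two ways.

- A *$\tau$-shift* of a program adds a constant vector of norm at most $\tau$ before and after each instruction.
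- A *$\tau$-trace* consists of vectors $r_0,\dots,r_k$ and matrices $A_1,\dots,A_k$. They satisfy $|r_l-I_l(r_{l-1})|\le\tau$, and $A_l$ lies in the Clarke Jacobian of $I_l$ at some point within $\tau$ of $r_{l-1}$.

For a function $\Phi$ of the output, the *gradient* of a trace is $\pi=(A_k\cdots A_1)^T\nabla\Phi(r_k)$.

**Lemma 5 (embedding).** *Let a program have at most $\ell$ instructions and constants of magnitude at most $2^\ell$, and put $\tau=2^{-\ell}$. One can compute in polynomial time a horizon $H=O(\ell)$ and rational data*
$$\bar u,\qquad \omega>0,\qquad \rho_1,\rho_2\in(0,\tau],\qquad \varepsilon_0=2^{-O(\ell)},\qquad \mathcal R:\mathbb R^6\to\mathbb R^4 .$$
*Here $\mathcal R(X)$ is the horizontal deviation of $X$ multiplied by a factor $2^{O(\ell)}$. Let $\Phi$ be any convex function such that $\Phi$ and $\nabla\Phi$ are $2^\ell$-Lipschitz. Then the instance with $\varphi=\omega\,\Phi\circ\mathcal R$ is admissible, and:*

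*(a) every $\varepsilon_0$-stationary trajectory yields a $\tau$-trace with $r_k=\mathcal R(X)$ and $|\pi^a+\rho_ar_0^a|\le\tau$ for $a=1,2$;*

*(b) every local minimizer yields, in polynomial time, a local minimizer of $\Phi(\tilde P(x,y))+\frac12(\rho_1x^2+\rho_2y^2)$ for some $\tau$-shift $\tilde P$ of the program.*

The idea is to precede the program by bounces on the floor, each of which doubles a vertical deviation. The early controls then set the inputs at negligible cost. The later controls have no such leverage, so they stay close to the reference. The proof is in Appendix B.

## 6 The Exponential Lower Bound

### 6.1 A Hidden Valley

Let $W=2^n\ge64$ and $R=2W$. Let $\sigma(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Define the Huber function
$$\operatorname{hub}_R(t)=\begin{cases}t^2,&|t|\le R,\\ 2R|t|-R^2,&|t|>R.\end{cases}$$

Draw $\gamma_1,\dots,\gamma_W$ independently and uniformly from $[0,W]$, and set $\gamma_0=0$. On $[j-1,j]$ put
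$$\gamma(x)=\gamma_{j-1}+(\gamma_j-\gamma_{j-1})\,\sigma(x-j+1),$$
and extend $\gamma$ by constants outside $[0,W]$. Then $|\gamma'|\le\frac32W$.

Let $B(x)$ equal $0$ for $x\le-1$, $(x+1)^2$ on $[-1,0]$, and $1+2x$ for $x\ge0$. With $b(t)=1-\sigma(|t|)$, define
$$f(x,y)=-x+B(x)+W^{-3}\operatorname{hub}_R(y)-B(x)\,\big(1-\sigma(x-W)\big)\,b\big(y-\gamma(x)\big).$$
The last term cuts a narrow valley along the graph of $\gamma$. The next two lemmas are proved in Appendix C.

**Lemma 6.** *Let $0\le\rho_1,\rho_2\le W^{-4}$. If $|\partial_xf+\rho_1x|\le W^{-4}$ and $|\partial_yf+\rho_2y|\le W^{-4}$, then $x>W$ and $|y-\gamma(x)|<1$.*

A *patch query* reveals $f$ on the square of half-width $1/W$ around a chosen point.

**Lemma 7.** *An algorithm that makes fewer than $W/24-1$ patch queries finds a point with $x>W$ and $|y-\gamma(x)|<1$ with probability less than $1/2$.*

### 6.2 Contact Supplies the Nonconvexity

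Name the registers $(x,y,w,a)$. The valley term is supported inside $(-R,R)^2$ and has an $O(W^3)$-Lipschitz gradient. The other terms of $f$ are convex. Hence, for a suitable $L=O(W^3)$, the function
$$\Phi(x,y,w,a)=f(x,y)+L\big(\operatorname{hub}_R(x)+\operatorname{hub}_R(y)-Ra\big)$$
is convex. Both $\Phi$ and $\nabla\Phi$ are $W^{O(1)}$-Lipschitz.

We now let the contacts cancel the two Huber terms. Put $R_j=2^{-j}R$. After the initial resets, the program does the following, first for $t=x$ and then for $t=y$.

1. Set $w\leftarrow t$.
2. For $j=0,\dots,m-1$, perform $w\leftarrow|w|$, $\ a\leftarrow a+w$, $\ a\leftarrow2a$, $\ w\leftarrow w-R_{j+1}$.
3. Halve $a$ a total of $m$ times.

This program has $O(m)$ instructions.

**Lemma 8.** *The gradient of every $\tau$-trace of this program satisfies*
$$\big|(\pi^1,\pi^2)-\nabla f(r_k^1,r_k^2)\big|=O\big(L(R2^{-m}+m\tau)\big).$$

*Proof.* For every $w$ and every subgradient $\varsigma$ of $|\cdot|$ at $w$,
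$$\operatorname{hub}_{R_j}'(w)=\varsigma\,\big(R_j+\operatorname{hub}'_{R_{j+1}}(|w|-R_{j+1})\big). \tag{3}$$
This includes $w=0$, where the bracket vanishes.

Fix one of the two passes. Let $w_j$ be the value of $w$ at the start of round $j$, and let $d_j$ be the derivative of the final $Ra$ with respect to $w_j$ along the trace. Then $d_m=0$ and $d_j=\varsigma_j(R_j+d_{j+1})$, where $\varsigma_j$ is a subgradient of $|\cdot|$ at a point within $\tau$ of $w_j$.

Each $\operatorname{hub}'$ is $2$-Lipschitz. So by (3), the error $|d_j-\operatorname{hub}'_{R_j}(w_j)|$ exceeds the error at $j+1$ by at most $O(\tau)$. The error at $j=m$ is at most $2R_m$. Finally, $w_0$ is within $O(m\tau)$ of the final value of $t$. The contribution of $Ra$ to $\pi$ therefore cancels that of the Huber terms, up to the stated error. ∎

**Proof of the lower bound in Theorem 1.** Choose $m=O(n)$ and then $\ell=O(n)$ so that both $\tau$ and the error in Lemma 8 are at most $W^{-5}$. Apply Lemma 5. The horizon is $O(n)$, and $\varepsilon_0=2^{-O(n)}$. The only part of the instance that depends on $\gamma$ is $f$. By Lemmas 5(a), 8 and 6, every $\varepsilon_0$-stationary trajectory supplies, through $\mathcal R(X)$, a point of the kind sought in Lemma 7.

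One patch query answers an evaluation. We claim that $O(n^2)$ patch queries answer a mode solve exactly.

Each mode contains a trajectory with bounded controls: choose a fixed point in each face and use no contact force. So the minimizer on the mode lies within $2^{O(n)}$ of $\bar u$. Restrict the mode to this ball, on which $J$ varies by at most $2^{O(n)}$.

The center-of-gravity method in dimension $N$ reduces the optimality gap, relative to this variation, by a factor $(1-1/e)^{T/N}$ in $T$ evaluations [21, Theorem 2.1]. We run it in the affine hull of the mode, so $N=O(n)$. By strong convexity, $O(n^2)$ evaluations locate the registers $(x,y)$ of the minimizer to within $1/(2W)$. One more patch query then reveals $\varphi$ in a neighborhood of the minimizer's terminal state. The minimizer is the only point of the mode in that region that satisfies the first-order condition. This proves the claim.

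Averaging over $\gamma$, Lemma 7 now shows that $\Omega(2^n/n^2)$ calls are needed. It remains to take $n$ to be a small constant multiple of $\min\{H,\log_2(1/\varepsilon)\}$. ∎

Corollary 3 is proved in Appendix C.

## 7 PLS-Completeness

The problem ITER is PLS-complete [22, 13]. Its input is a Boolean circuit $\mathcal C$ that maps $\{1,\dots,2^n\}$ to itself, with $\mathcal C(1)>1$. A solution is a number $j$ with $\mathcal C(j)<j$, or with $\mathcal C(j)>j$ and $\mathcal C(\mathcal C(j))=\mathcal C(j)$.

Call $0,\dots,2^n$ the *nodes*. Put $F(j)=\mathcal C(j)$ if $j\ge1$ and $\mathcal C(j)>j$, and put $F(j)=1$ otherwise. It suffices to find a node with
$$F(F(j))\le F(j). \tag{4}$$
Indeed, since $F(1)>1$, condition (4) forces $F(j)=\mathcal C(j)>j$ and $\mathcal C(\mathcal C(j))\le\mathcal C(j)$. Then $j$ or $\mathcal C(j)$ solves ITER.

**Lemma 9.** *There is a list of polynomially many instructions, using one scratch register, that replaces a register value $t$ by $\hat F(t)$, where $\hat F=F$ on the nodes.*

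*Proof.* Let $w$ hold an integer and let $T$ be an integer. The scratch register can compute the indicator
$$[w\ge T]=\max\{0,\ 1+\min\{w-T,0\}\}.$$
We can then add $\pm2^j$ times this indicator to $w$.

Regard $w$ as a bit string of known length $m\ge2$. Subtracting $2^{m-1}[w\ge2^{m-1}]$ deletes its first bit. Next, let $\psi:\{0,1,2,3\}\to\{0,1\}$ be any function. Set $w\leftarrow2w+\psi(0)$, and for $j=1,2,3$ add $(\psi(j)-\psi(j-1))\,[w\ge j2^{m-1}]$. This appends $\psi$ of the first two bits.

These two operations can rotate the string, exchange neighboring bits, copy a bit, delete a bit, and append a NAND. They therefore evaluate any Boolean circuit with polynomial overhead. ∎

The distance $d(t)$ from $t$ to the set of nodes needs no scratch register. To compute it, apply $t\leftarrow|t-2^{j}|$ for $j=n-1,\dots,0,-1$, and then apply $t\leftarrow|t-\frac12|$ once more.

Let $\Lambda=2^{\mathrm{poly}}$ bound the Lipschitz constant of $\hat F$ and of all its shifts. Put $K=2^{n+2}$, and take a power of two $M>(K+1)\Lambda+1$. Define
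$$f_1=M\,d(x)-K\hat F(x)+|y-\hat F(x)|,\qquad f_2=M\,d(y)-K\hat F(y)+\tfrac K2+|x-y|.$$
The first function holds $x$ at a node and moves $y$ to its successor. The second holds $y$ at a node and brings $x$ after it. Four registers $(x,y,w,a)$ suffice to compute $\min\{f_1,f_2\}$:

1. $w\leftarrow\hat F(x)$, with $a$ as scratch; then $a\leftarrow|y-w|-Kw$.
2. $w\leftarrow d(x)$; then $a\leftarrow a+Mw$.
3. $x\leftarrow|x-y|$; $\ w\leftarrow d(y)$; then $x\leftarrow x+Mw$.
4. $y\leftarrow\hat F(y)$, with $w$ as scratch; then $x\leftarrow x-Ky+K/2$.
5. $x\leftarrow\min\{x-a,0\}$; then $a\leftarrow a+x$.

**Lemma 10.** *Let this program have $k$ instructions. Let $\tau\le2^{-C_0k}$ for a large constant $C_0$, and let $0\le\rho_1,\rho_2\le\tau$. For any $\tau$-shift, at every local minimizer of its output $a$ plus $\frac12(\rho_1x^2+\rho_2y^2)$, the integer nearest to $x$ is a node satisfying (4).*

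The proof is in Appendix D.

**Proof of Theorem 2.** For hardness, apply Lemma 5 to this program with $\Phi(r)=r^4$ and a polynomially large $\ell\ge C_0k$. Up to a constant, $\varphi$ is a linear function of $\theta_H$. Lemmas 5(b) and 10 turn any local minimizer into a solution of ITER.

For membership, perform local search over modes. Two modes are neighbors if they differ in one face. The value of a mode is the minimum of $J$ on it, which is a convex quadratic program solvable in polynomial time.

Suppose that a mode has no better neighbor, and let $z^*$ be its minimizer in the coordinates $z=(z_1,\dots,z_H)$. These coordinates are related to the controls by the homeomorphism
$$u_i=z_i-2\Pi(z_{i-1})+\Pi(z_{i-2}).$$
In them, each mode is a product of polyhedral cells, one for each step. By the chain rule, the directional derivative of $J$ at $z^*$ is a sum of terms that each involve one step only. A negative term would give descent within the mode or one of its neighbors. So every directional derivative is nonnegative. Since $J$ is convex on each of the finitely many modes containing $z^*$, the point $z^*$ is a local minimizer. ∎

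## 8 Upper Bounds and the Role of the Tolerance

**Proof of the upper bounds in Theorem 1.** There are $2^{O(H)}$ modes. Solving all of them gives a global minimizer, which is $0$-stationary.

For the second bound, start from $\bar u$. Given the current terminal state $X_k$, replace $\varphi$ by the model
$$\varphi(X_k)+\langle\nabla\varphi(X_k),X-X_k\rangle+|X-X_k|^2$$
and minimize globally. This takes one evaluation, although it may take much computation. The objective $J$ decreases by at least $\frac12|X_{k+1}-X_k|^2$. The new trajectory is $0$-stationary for the model, so it is $O(|X_{k+1}-X_k|)$-stationary for (2).

Since $\Pi$ is nonexpansive and fixes $\theta_{i-1}$, the speed grows by at most $|u_i|$ in step $i$. Thus $|X|=O(1+H^{3/2}|u|)$, which gives $J(\bar u)-\min J=O(H^3)$. Hence $O(H^3\varepsilon^{-2})$ evaluations suffice. ∎

So at a fixed tolerance, no exponential bound on calls can hold for all algorithms. Such a bound does hold for the inner SQP iteration of [1], which we consider on a fixed mesh and without its clamps.

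That iteration linearizes the dynamics residual $\mathrm{res}$ and solves a quadratic program whose Hessian has spectrum in $[1/L_B,L_B]$. It raises a nondecreasing penalty $\varrho$ above the largest dynamics multiplier. It then takes a step of length $\eta\in(0,1]$ that decreases $J+\varrho\,|\mathrm{res}|_1$.

**Proposition 11.** *Write $\Delta^2$ for the backward second difference. Consider the system $\Delta^2a_i=\frac12\sin a_i$, $\Delta^2b_i=u_i^2$, with $|u_i|\le1$, zero initial state, and objective $J=(3L_B^2+1)a_H-u_H$. From the zero trajectory, and for any choice of Hessians and step lengths as above, the iteration needs at least $\frac34\,3^{(H-1)/2}$ steps to reach a $\frac14$-KKT point.*

The proof is in Appendix E. This example has no contact. Its slowness comes from the penalty rule and is unrelated to the mechanism behind Theorems 1 and 2.

## 9 Conclusion and Future Work

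For a fixed point mass with convex costs, finding a stationary trajectory to tolerance $2^{-H}$ takes $2^{\Theta(H)}$ calls, and finding an exact local minimizer of an explicit instance is PLS-complete. This establishes the exponential growth conjectured in [1] at high accuracy. The upper bound shows that the tolerance is what limits this growth. Three questions remain open.

(a) Our construction uses contacts that last one timestep. We make no claim for algorithms that change the mesh, or for the continuous-time problem.

(b) Theorem 2 concerns local minimizers. We have not classified the weaker condition of Definition 2 for explicit instances.

(c) We do not know whether a planar mass is already hard, or whether hardness persists under a unit-weight tracking cost on all positions.

## Appendix A: Proofs for Contact as Computation

**Proof of Lemma 4.** Write a deviation as the $3\times2$ matrix $Y=[\xi\ \ \nu]$, and put
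$$S=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad Z=\begin{pmatrix}0&-1\\0&0\end{pmatrix},\qquad E=ZS^{-1}=\begin{pmatrix}1&-1\\0&0\end{pmatrix}.$$
A free step is $Y\mapsto YS$. A contact with tangential projection $P$ is $Y\mapsto PYS+(I-P)YZ$. Since $Z^2=0$, two consecutive contacts on one facet give $PYS^2$. All steps are positively homogeneous, so realizable maps are closed under composition.

Fix a horizontal rational unit vector $e$ and $t\in\mathbb Q$. Let $\mathcal W(e,t)$ be the word made of one contact on slope $e$, two on slope $te$, and two on the floor. Apply it to a horizontal $Y$.

The horizontal direction orthogonal to $e$ is tangent to all three facets, so its row is multiplied by $S^5$. In the plane spanned by $e$ and the vertical, the first contact splits $e$ into the tangential part $\frac12(1,1)$ and the normal part $\frac12(1,-1)$. Projecting these onto $(1,t)$ and then onto $(1,0)$ gives $(1\pm t)/(2(1+t^2))$. Hence the row $e^TY$ is multiplied by $D_tS^5$, where
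$$D_t=\frac{(1+t)I+(1-t)E}{2(1+t^2)},\qquad \det D_t=\frac{1+t}{2(1+t^2)^2}.$$
Let $\Gamma$ be the group of linear maps that are realizable, together with their inverses, without grazing steps.

*Step 1: free flight can be reversed.* Apply $\mathcal W(e_1,\frac23)$, then $\mathcal W(e_2,\frac23)$, then one free step. The two rows are multiplied by $D_{2/3}S^{11}$ and $S^5D_{2/3}S^6$, which are conjugate and invertible. The matrix $D_{2/3}$ is a multiple of $5I+E$. Also $\operatorname{tr}S^{11}=2$ and $\operatorname{tr}(ES^{11})=-10$, so both products have trace zero.

By Cayley–Hamilton, four repetitions of this word give a positive multiple of the identity. Omitting the last free step realizes $Y\mapsto YS^{-1}$. Thus $Y\mapsto YS$ lies in $\Gamma$, and multiplication of the single row $e^TY$ by $D_t$ is realizable.

*Step 2: the row maps can be inverted.* For $t\ne-1$, the matrix $D_t$ is a nonzero multiple of $I+bE$. Here $b=(1-t)/(1+t)$ takes every rational value except $-1$. Since $E^2=E$, the inverse of $I+bE$ is $I+b'E$, where $(1+b)(1+b')=1$. So some product $D_tD_{t'}$ is a nonzero scalar.

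Apply this product twice to the row of $e$ and twice to the orthogonal row. The result is a positive multiple of the identity. Hence multiplication of one row by $D_t$ lies in $\Gamma$.

*Step 3: $\Gamma$ contains $SL_4(\mathbb Q)$.* Let
$$D=I+bE,\qquad D'=S^{-1}(I+E)S=\begin{pmatrix}1&-1\\0&2\end{pmatrix}.$$
Up to scalars, which cancel in a commutator, both are available on a single row. Direct multiplication gives
$$DD'(D'D)^{-1}=\begin{pmatrix}1&-b\\0&1\end{pmatrix}.$$
This yields all rational transvections that fix one line. Conjugation by $S$ yields those that fix a different line. Together they generate $SL_2(\mathbb Q)$ on the row of $e$.

In particular, $\Gamma$ contains $\nu\leftarrow\nu+A\xi$ and $\xi\leftarrow\xi+A\nu$ for every rational multiple $A$ of $ee^T$. Taking $e=e_1$, $e_2$ and $(\frac35,\frac45)$ and composing, we obtain every symmetric rational $A$.

Since $D_1=\frac12I$, we may also conjugate $A$ by $\operatorname{diag}(\frac12,1)$. This produces a nonsymmetric matrix and all its rational multiples, so we obtain every rational $A$. We now have all elementary transvections between a position register and a velocity register. Their commutators give the remaining elementary transvections.

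*Step 4: the instructions.* The determinants of $D_0$, $D_3$ and $D_{-3}$ are $\frac12$, $\frac1{50}$ and $-\frac1{100}$. So $\Gamma$ contains every rational matrix with determinant $\pm2^i25^j$, where $i,j\in\mathbb Z$. This covers the invertible linear instructions, the permutations of registers, and the scaling of one row by $2$ or $10$.

On the first row use the coordinates $(\xi^1,\eta)$, where $\eta=\xi^1+\nu^1$. In these coordinates $D_t$ acts as
$$(\xi^1,\eta)\ \mapsto\ \frac{1}{1+t^2}\Big(\xi^1,\ \frac{1+t}{2}\,\eta\Big).$$
For $t=-1$ this gives the reset $\eta\leftarrow0$ after rescaling.

Now replace the first contact of $\mathcal W(e_1,t)$ by a grazing step. The normal component at that step is a negative multiple of $\eta$. For $\eta\ge0$ the step acts as a contact, and the displayed formula still holds. For $\eta\le0$ it acts as a free step, and the factor $(1+t)/2$ is replaced by $1$. After rescaling, $t=-1$ gives $\min\{\eta,0\}$ and $t=-3$ gives $-|\eta|$. Composing with elements of $\Gamma$ gives the remaining instructions.

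Finally, two free steps and two floor contacts each act on horizontal deviations as $S^2$. By Step 1 we can add them to any word and compensate for them. ∎

## Appendix B: Proofs for the Embedding

**Proof of Lemma 5.**

*Step 1: the schedule.* We begin with a loading phase. For $a=1$ and then $a=2$, repeat the word (free, free, floor contact) $m$ times. Follow this by two contacts on slope $e_a$ and two floor contacts.

A unit vertical control at the start of the repetitions produces the vertical deviation $(0,(-2)^m)$ at their end. The next four steps turn half of this velocity into $\nu^a$ and erase the vertical deviation.

Let $\mathbf e$ be the vector of control deviations during loading. At the end of loading the deviation is horizontal, and
$$\nu^a=\langle w_a,\mathbf e\rangle,\qquad |w_a|\ge2^{m-1}.$$
The vectors $w_1$ and $w_2$ have disjoint supports. Indeed, $\nu^a$ depends only on controls in direction $e_a$ and on the vertical controls of stage $a$.

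After loading, concatenate the words of $I_1,\dots,I_k$. For a scale $s$ chosen below, the register value $r$ after instruction $l$ is represented by the deviation $s\,c_lr$. Here $c_0=1$, and $c_l=2^{\pm O(\ell)}$ is the product of the scalar factors of the words so far.

To add a constant, use the identity word and offset its first two controls. Offsets $b_1,b_2$ change $(\xi,\nu)$ by $(2b_1+b_2,\ b_1+b_2)$, which can be any horizontal deviation. Let $\bar u$ be $u^\circ$ plus these offsets. Let $\mathcal R(X)$ be the horizontal terminal deviation divided by $s\,c_k$.

*Step 2: the constants.* We choose the constants in the following order, each $C_j$ being large relative to those before it:

1. $\mu=2^{-C_1\ell}$;
2. $m=O(\ell)$ such that $\rho_a:=1/(\mu|w_a|^2)\le\tau$;
3. $s=2^{-C_2\ell}$ and $\omega=\mu s^2$;
4. $\varepsilon_0=2^{-C_3\ell}$.

Then $H=O(\ell)$. Moreover, $|\nabla\varphi|\le2^{O(\ell)}\mu s$, and $\nabla\varphi$ is $2^{O(\ell)}\mu$-Lipschitz. In these two bounds the $O(\ell)$ does not depend on $C_1,C_2,C_3$. The nominal controls take finitely many values and the offsets are at most $2^{O(\ell)}s$. So the instance is admissible for a fixed $U$.

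*Step 3: every stationary trajectory follows the schedule.* Consider an $\varepsilon_0$-stationary trajectory. Take the inner product of the second condition in (S2) with $p_i$:
$$|p_i|^2+\sum_g\alpha_i^g\beta_i^g\le(|q_i|+\varepsilon_0)\,|p_i|. \tag{5}$$
By (S3), $|p_i|\le|q_i|+\varepsilon_0$. Backward induction then gives
$$|p_i|+|q_i|\le2^{O(H-i+1)}\big(\sup|\nabla\varphi|+\varepsilon_0\big). \tag{6}$$
By (S2), $|u_i-\bar u_i|$ obeys a bound of the same form.

Next we use (S1). Set to zero each $\lambda_i^g\le\varepsilon_0$, and change each gap function by a constant of size at most $\varepsilon_0$ so that complementarity holds exactly. This exhibits $\theta_i$ as the projection of $z_i+O(\varepsilon_0)$ onto a slightly altered bowl. That projection is nonexpansive and sends $z_i^\circ$ to $\theta_i^\circ+O(\varepsilon_0)$. Hence
$$|\theta_i-\theta_i^\circ|\le|z_i-z_i^\circ|+O(\varepsilon_0).$$
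By induction, every deviation is at most $2^{O(\ell)}s$, with an exponent independent of $C_2$.

For large $C_2$, every unscheduled facet therefore has gap greater than $\varepsilon_0$. Likewise, every scheduled contact has force greater than $\varepsilon_0$. Writing $G_i$ for the map of step $i$, we obtain
$$\theta_i-\theta_i^\circ=G_i(z_i-z_i^\circ)+O(\varepsilon_0). \tag{7}$$

*Step 4: the multipliers perform backpropagation.* We claim that
$$p_i=G_i'\,q_i+O(\varepsilon_0), \tag{8}$$
where $G_i'$ is a Clarke Jacobian of $G_i$ at a point within $O(\varepsilon_0)$ of $z_i-z_i^\circ$.

At a free step, every $\alpha_i^g$ vanishes. At a contact step, $|\beta_i^g|\le\varepsilon_0$, and $p_i-q_i$ is normal to the facet up to $\varepsilon_0$. This proves (8) in both cases.

The same two arguments cover a grazing step with $h^g>\varepsilon_0$ or with $\lambda_i^g>\varepsilon_0$. In the remaining case, the normal component of $z_i-z_i^\circ$ is $O(\varepsilon_0)$, and
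$$\langle n^g,q_i\rangle=\beta_i^g+\alpha_i^g|n^g|^2+O(\varepsilon_0).$$
The first two terms on the right have the same sign. So $\beta_i^g=\varsigma\langle n^g,q_i\rangle+O(\varepsilon_0)$ for some $\varsigma\in[0,1]$. This gives (8) with $G_i'=P+\varsigma(I-P)$.

*Step 5: proof of (a).* Let $r_l$ be the horizontal deviation after word $l$, divided by $s\,c_l$. The number of steps after loading is $O(\ell)$, independently of $C_1$. So by (6), the control errors in those steps are at most $2^{O(\ell)}(\mu+\varepsilon_0/s)$ in register units. For large $C_1$ and $C_3$, this is an arbitrarily small multiple of $\tau$.

Each word has bounded length, and its two final floor contacts remove any vertical error up to $O(\varepsilon_0)$. By (7), the $r_l$ form a $\tau$-trace. Its matrix $A_l$ is the product of the $G_i'$-linearized steps of word $l$, in register units.

Recursion (8) is the adjoint recursion of these linearized steps. So on the loading steps, $p$ equals the gradient of the linearized terminal cost, up to an error $2^{O(H)}\varepsilon_0$. The initial resets give $\pi^3=\pi^4=0$. Therefore
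$$\mathbf e=-\mu s\,(\pi^1w_1+\pi^2w_2)+2^{O(H)}O(\varepsilon_0).$$
Take the inner product with $w_a$, and use $s\,r_0^a=\langle w_a,\mathbf e\rangle+2^{O(H)}O(\varepsilon_0)$. For large $C_3$ this gives $|\pi^a+\rho_ar_0^a|\le\tau$.

*Step 6: proof of (b).* A local minimizer is $0$-stationary. By Step 3, equation (7) holds without error for all controls near it. Freeze the controls after loading.

Each word is affine except for at most one grazing step. The frozen errors add a constant to the normal component at that step and a constant to the output of the word. By the bounds in Step 5, the words compute a $\tau$-shift $\tilde P$ of the program.

The terminal cost now depends on $\mathbf e$ only through $x=\langle w_1,\mathbf e\rangle/s$ and $y=\langle w_2,\mathbf e\rangle/s$. Local minimality therefore forces $\mathbf e$ into the span of $w_1$ and $w_2$. On this span,
$$J=\text{const}+\mu s^2\Big(\Phi(\tilde P(x,y))+\tfrac12(\rho_1x^2+\rho_2y^2)\Big).$$
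This proves (b). ∎

## Appendix C: Proofs for the Exponential Lower Bound

**Proof of Lemma 6.** Put $t=y-\gamma(x)$. We rule out three cases.

*Case I: $x\le0$.* Here $\gamma=\gamma'=0$, and every term of $\partial_yf+\rho_2y$ has the sign of $y$. Thus $W^{-3}|\operatorname{hub}_R'(y)|\le W^{-4}$. This gives $|y|\le1/(2W)$ and $b(y)\ge\frac34$. Then
$$\partial_xf+\rho_1x\le-1+B'(x)(1-b(y))\le-\tfrac12,$$
a contradiction.

*Case II: $x>0$ and $|t|\ge1$.* Here $\partial_xf+\rho_1x\ge1$, a contradiction.

*Case III: $0<x\le W$ and $|t|<1$.* Here $|y|\le W+1$, so the condition on $\partial_yf$ gives $|B(x)b'(t)|\le4W^{-2}$. Now $B\ge1$, and $|b'|\ge1$ wherever $b\in[\frac14,\frac34]$. Hence $|1-2b(t)|\ge\frac12$. Since
$$\partial_xf=1-2b(t)+B(x)b'(t)\gamma'(x),$$
we obtain $|\partial_xf+\rho_1x|\ge\frac12-6/W-W^{-3}>W^{-4}$, a contradiction. ∎

**Proof of Lemma 7.** Fix the random bits of the algorithm. Suppose that it makes $T$ queries, and count its output as query $T+1$.

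Consider a modified run. Query $j$, at $(x_j,y_j)$, is answered truthfully if $x_j\le2j$. Otherwise it is answered as if the valley term were absent. The answer to query $j$ depends only on $\gamma_1,\dots,\gamma_{2j+1}$. So $(x_j,y_j)$ depends only on $\gamma_1,\dots,\gamma_{2j-1}$.

If $x_j>2j$, then $\gamma(x_j)$ is a convex combination of at most two of the variables $\gamma_{2j},\dots,\gamma_W$. One of them has weight at least $\frac12$. Hence the event
$$x_j>2j\quad\text{and}\quad|y_j-\gamma(x_j)|<3$$
has probability at most $12/W$.

Suppose that none of these events occurs. The function $\gamma$ differs by at most $\frac32$ between the center of a patch and any other point of it. So every patch with $x_j>2j$ misses the valley, and the modified run is the true run. Its output fails, because $W>2(T+1)$. The success probability is thus at most $12(T+1)/W<\frac12$. ∎

**Proof of Corollary 3.** Take the instance of Section 6 with $\varepsilon\le\varepsilon_0^3$. We show that each $\varepsilon$-KKT point of its barrier formulation is $\varepsilon_0$-stationary.

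Condition (S1) holds because all gaps are positive and a force vanishes once its gap exceeds $\epsilon_{\rm FJ}$. Let $p_i$ be the negative of the dynamics multiplier, and put $\alpha_i^g=V''(h^g(\theta_i))\,\beta_i^g$. Stationarity in $\theta_i$ gives the second condition of (S2). The first two conditions of (S3) are immediate. So (5) and (6) hold, and $|p_i|,|q_i|\le\frac12$.

Stationarity in $u_i$ involves a vector $\mathbf n$ normal to $\mathcal D$ at a point $u_i'$ within $\varepsilon$ of $u_i$. Since $\langle\mathbf n,u_i'-\bar u_i\rangle\ge0$, it gives $|u_i'-\bar u_i|\le|p_i|+2\varepsilon<1$. So $u_i'$ is interior to $\mathcal D$ and $\mathbf n=0$. This completes (S2).

Finally, $V''$ is nonnegative and nonincreasing, so $\lambda_i^g\le\epsilon_{\rm FJ}V''(h^g(\theta_i))$. By (5), $V''(h^g(\theta_i))(\beta_i^g)^2\le1$. If $\lambda_i^g>\varepsilon_0$, it follows that $(\beta_i^g)^2\le\epsilon_{\rm FJ}/\varepsilon_0\le\varepsilon_0^2$. This completes (S3). ∎

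## Appendix D: Proofs for PLS-Completeness

**Proof of Lemma 10.** Write $\approx$ for equality up to $2^{O(k)}\tau$. Such errors are as small as we wish, even after multiplication by $M\le2^k$.

The shifted program outputs $\min\{\tilde f_1,\tilde f_2\}$. Each $\tilde f_j$ has the same form as $f_j$, with three changes:

- $d$ is replaced by a shifted version $\tilde d$;
- $\hat F$ is replaced by a shifted version $\tilde F$;
- constants $\approx0$ are added inside and outside the absolute value.

In particular, $\tilde f_j\approx f_j$ everywhere. A local minimizer of a minimum of two functions is a local minimizer of whichever function attains that minimum.

We first examine $\tilde d$. It is a composition of translations and folds, so its slopes are $\pm1$, and its kinks occur where the argument of some fold vanishes. If this happens at any fold other than the second-to-last, then $d\approx0$ at that point. If it happens only at the second-to-last fold, the point is a strict local maximum. So every local minimizer of $\tilde d$ is $\approx$ a node.

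Suppose that $\tilde f_1$ attains the minimum, and vary $x$ alone. The term $M\tilde d$ has slopes $\pm M$, while the other terms of $\tilde f_1$ are together $(K+1)\Lambda$-Lipschitz. For $|x|\le2^{n+1}$, the quadratic term has slope at most $1$. For larger $|x|$, it decreases together with $\tilde d$ as $x$ moves toward the origin. Hence $x$ is a local minimizer of $\tilde d$, and $x\approx j$ for a node $j$.

Varying $y$ alone now gives $y\approx F(j)=:j'$. Consequently
$$\tilde f_1\approx-Kj',\qquad \tilde f_2\approx-KF(j')+\tfrac K2+|j-j'|\le-KF(j')+\tfrac{3K}4 .$$
Since $\tilde f_1\le\tilde f_2$ and both $j'$ and $F(j')$ are integers, we get $F(j')\le j'$. This is (4).

Suppose instead that $\tilde f_2$ attains the minimum. The same argument gives $y\approx j$ for a node $j$, and then $x\approx j$. In that case
$$\tilde f_2-\tilde f_1\approx\tfrac K2-|j-F(j)|\ge\tfrac K4,$$
which contradicts $\tilde f_2\le\tilde f_1$. ∎

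## Appendix E: Proof for the SQP Iteration

**Proof of Proposition 11.** At $a\equiv0$ the linearized dynamics force a zero step in $a$. So $a\equiv0$ throughout the run.

Let $\mathbf s$ be the first quadratic-program step and $\mathbf B$ its Hessian. The zero step is feasible, so $|\mathbf s|^2/(2L_B)\le|\mathbf s|$. This gives $|\mathbf B\mathbf s|\le2L_B^2$.

The linearized $a$-residual is $\frac12a_i-2a_{i-1}+a_{i-2}$. Its response to a unit impulse at step one satisfies $w_0=0$, $w_1=2$ and $w_i=4w_{i-1}-2w_{i-2}$. Hence $w_{i+1}\ge3w_i$ and $\sum_iw_i\le\frac32w_H$. The multiplier of the first $a$-equation therefore has magnitude at least
$$(3L_B^2+1)\,w_H-2L_B^2\sum_iw_i\ \ge\ w_H\ \ge\ 3^{H-1}.$$
So the penalty after the first update satisfies $\varrho_0\ge3^{H-1}$.

Since $J+1=1-u_H\ge0$, the quantity $(J+1)/\varrho+|\mathrm{res}|_1$ increases under neither a step nor a penalty update. Thus $|\mathrm{res}|_1\le1/\varrho_0$ throughout.

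A step of length $\eta$ that changes $u_H$ by $\delta u$ changes the last $b$-residual from $e$ to $(1-\eta)e-(\delta u)^2$. This residual starts at zero and so stays nonpositive. It follows that $(\delta u)^2\le1/\varrho_0$ at every step.

At a $\frac14$-KKT point, stationarity in $b_H$ bounds the last $b$-multiplier by $\frac14$. Stationarity in $u_H$ then requires a positive multiplier on the control bound, so $u_H\ge\frac34$. Reaching this value from $u_H=0$ takes at least $\frac34\sqrt{\varrho_0}$ steps. ∎
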